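# A Square-Root Law for Over-the-Air Federated Learning with Asynchronous Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air aggregation lets many Federated Learning (FL) devices share one uplink resource, but it requires their symbols to be aligned in time. This paper determines the cost of losing that alignment. Each device has an unknown offset that takes one of $D$ integer values, and the server must recover the exact sum of the updates. The standard remedy, stretching every symbol over $D$ slots, divides the rate by $D$. We show that the true cost is $\sqrt D$, up to logarithmic factors. An explicit scheme based on pulse trains with prime periods achieves this for any number of devices, without estimating any offset. A converse shows that no code does better once the number of devices is quasi-polynomial in $D$, even if the server knows all the offsets. With many devices and signal-to-noise ratio $P\ge2$, the capacity equals $\sqrt{(\ln P)/D}+(\ln P)/D$ up to a factor polylogarithmic in $D$. In nonconvex FL, the scheme reproduces the synchronous iterates with high probability.

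## I. Introduction

In Federated Learning (FL) [2], a server repeatedly needs the sum of long update vectors held by many devices. Over-the-air computation [3], [4] obtains this sum from simultaneous transmissions, so that the uplink is not divided among the devices. The principle breaks down when the devices are asynchronous. If one device is late, its first coordinate is added to another coordinate of its neighbors, and the channel computes the wrong sum.

Assaad, Nehme and Debbah [1] proposed FL methods that use a single uplink round and no channel estimation. They also let one group of devices lag by a minislot, and obtained convergence bounds with larger constants. Their work raises a basic question: when offsets are tolerated rather than measured and corrected, how much uplink resource must be lost?

This paper answers the question on the Gaussian multiple-access channel with $D$ possible offsets. Holding each symbol for $D$ slots, or separating symbols by guard intervals, loses a factor $D$. We prove that every offset-blind linear receiver suffers essentially this loss. For general codes, we prove that the loss is $\sqrt D$, up to logarithmic factors.

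The scheme encodes a number in the long-run mean of an integer sequence. This mean is additive and is unaffected by delays. For a superposition of pulse trains with prime periods, a window whose length is about the *sum* of the primes determines the mean exactly, and its denominator is the *product* of the primes. A window of $D$ slots therefore carries about $\sqrt{D\ln D}$ nats.

The converse applies to arbitrary encoders. It first shows that, with many devices, the code of some device stays decodable after filtering by any integer polynomial of moderate size. It then builds filters that superimpose about $\sqrt D$ codewords of this device and separate them again one at a time. All these codewords must fit through a single Gaussian channel, which bounds the rate.

For ordinary communication, bounded offsets do not reduce multiple-access capacity [5]. In [6], integer delays are shown not to reduce compute-and-forward rates either. There, however, the receiver decodes a sum of *shifted* messages, whereas FL needs the aligned sum. In [7], the aligned sum is estimated when the offsets are shorter than a symbol and known to the server. In [8], unbiased receive filters are designed for unknown offsets and phases, using at least $D$ samples per symbol. Energy-based schemes [9] tolerate coarse synchronization by spreading each value over a long sequence. None of these works gives a converse for the aligned sum over all codes. To our knowledge, neither such a converse nor a rate of order $1/\sqrt D$ was known.

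Several ingredients have earlier roots. Delay-insensitive periodic sequences are used on the collision channel [10], [11], and separating periodic components from a short window is studied in [12]. The exponent $1/2$ also governs the order to which a polynomial with small integer coefficients can vanish at $1$ [13]. The converse uses conditionally independent copies, as in entropic sumset theory [14], and the products studied by Sudler [15]. Appendix C is a quantitative argument in the spirit of Zhang's ampleness criterion [16] and Smith's construction of small integer polynomials [17].

The scope is as follows. To isolate asynchrony, we assume that channel gains are compensated, unlike in [1]. Offsets are whole slots, and the devices receive no timing feedback. The converse concerns exact aggregation, not the total cost of training.

## II. System Model and FL Algorithms

### A. System Model

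A server and $N$ devices minimize

$$F(\theta)=\frac1N\sum_{i=1}^N F_i(\theta),\qquad F_i(\theta)=\mathbb E\,f_i(\theta,\xi_i),\qquad \theta\in\mathbb R^d .$$

The downlink is error free. On the uplink, device $i$ sends $x_i(1),\dots,x_i(n)$, with energy at most $nP$, and is silent otherwise. The server receives

$$Y(t)=\sum_{i=1}^N x_i(t-\tau_i)+Z(t),\qquad t=1,\dots,T,\quad T=n+D-1. \tag{1}$$

The noise samples are independent $\mathcal N(0,1)$. The offsets $\tau_i\in\{0,\dots,D-1\}$ are arbitrary and unknown to the devices. The lag considered in [1] corresponds to $D=2$.

An *aggregation code* consists of a finite subset $\mathcal M$ of an abelian group, encoders $x_i:\mathcal M\to\mathbb R^n$ obeying the energy constraint, and a decoder that estimates $m_1+\dots+m_N$. This covers integer sums, vector sums and modular sums. The decoder may depend on the offsets, although ours do not. The error probability is averaged over independent uniform messages $m_i$ and maximized over the offsets. The rate is $n^{-1}\ln|\mathcal M|$.

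The capacity $\mathcal C_N(D,P)$ is the supremum of the rates achievable with vanishing error as $n\to\infty$. It is nonincreasing in $N$ and $D$, and we put $\mathcal C_\infty=\lim_N\mathcal C_N$. Throughout, $D\ge2$ and $P\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### B. Algorithm 1

The first algorithm, Prime-Period Aggregation (PPA), adds one integer per device. Its parameters are a finite set of primes $\mathcal P$, an order $r\ge1$ and a spacing $\kappa>0$. Let $\Phi_p(z)=1+z+\dots+z^{p-1}$ and define

$$Q=\prod_{p\in\mathcal P}p^r,\qquad A(z)=(z-1)^{r-1}\prod_{p\in\mathcal P}\Phi_p(z)^r=\sum_{u=0}^{\ell}A_uz^u .$$

For $p\in\mathcal P\cup\{1\}$, let $\psi_p(t)=\binom{t/p}{r-1}$ if $p$ divides $t$, and $\psi_p(t)=0$ otherwise. When $r=1$, this is a pulse train of period $p$.

By the Chinese remainder theorem, every integer $0\le m<Q$ can be written as

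$$m=s_1Q+\sum_{p\in\mathcal P}s_p\frac{Q}{p^r},\qquad 0\le s_p<p^r\ \ (p\in\mathcal P),\qquad |s_1|\le|\mathcal P|, \tag{2}$$

with integer coefficients. A frame lasts $n_0=D+\ell$ slots.

> **Algorithm 1: The PPA Algorithm**
>
> **Input:** an integer $m_i\in[0,Q)$ at each device.
>
> 1. Device $i$ computes the coefficients $s_{i,p}$ of $m_i$ in (2).
> 2. It sends $x_i(t)=\kappa\sum_{p\in\mathcal P\cup\{1\}}s_{i,p}\psi_p(t)$ for $t=1,\dots,n_0$.
> 3. The server rounds $Y(t)/\kappa$ to the nearest integer $y(t)$, for $t=D,\dots,D+\ell$.
> 4. It outputs $\sum_{u=0}^{\ell}A_u\,y(D+u)$.

The filter $A$ has very large coefficients. It does not amplify the noise, because rounding has already removed it.

### C. Algorithm 2

The second algorithm, Prime-Period FL (PPFL), uses PPA frames to aggregate gradients. Quantized loss differences or directional derivatives, as used in [1], can be packed in the same way. Let $d_0=\lceil\sqrt d\,\rceil$ and $\Gamma=2Nd_0+1$, and let $G$ bound the norms of the stochastic gradients.

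> **Algorithm 2: The PPFL Algorithm**
>
> **Input:** $\theta_0$ and a step size $\eta$. For $k=0,\dots,K-1$:
>
> 1. Device $i$ rounds each coordinate of $\sqrt d\,\nabla f_i(\theta_k,\xi_{i,k})/G$ to an adjacent integer, independently and without bias. Call the result $v_i$.
> 2. It writes $\sum_{j=1}^d(v_{i,j}+d_0)\Gamma^{j-1}$ in base $Q$ and sends each of the $\lceil d\ln\Gamma/\ln Q\rceil$ digits in one PPA frame.
> 3. The server recombines the digit sums and reads $\sum_i v_i$ from the base-$\Gamma$ expansion of the result.
> 4. It broadcasts $g_k=\frac{G}{N\sqrt d}\sum_iv_i$, and every device sets $\theta_{k+1}=\theta_k-\eta g_k$.

## III. Rate and Convergence Analysis

The following standard assumptions are needed only for Algorithm 2.

**Assumption III.1.** $F$ is $L$-smooth and $0<\hat\Delta=F(\theta_0)-\inf F<\infty$.

**Assumption III.2.** The samples are independent across devices and rounds, $\mathbb E\nabla f_i=\nabla F_i$, and $\|\nabla f_i\|\le G$.

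### A. Rate of Algorithm 1

**Theorem III.3.** For any number of devices, any inputs and any offsets, Algorithm 1 outputs $\sum_im_i$ with probability at least $1-(\ell+1)e^{-\kappa^2/8}$. This remains true when frames are sent back to back.

*Proof:* See Appendix A-A.

Tuning the parameters and adding an outer code gives the first half of the square-root law.

**Theorem III.4.** For every $N$,

$$\mathcal C_N(D,P)\ \ge\ c\left(\frac{\ln P}{\sqrt{D\ln(DP)}}+\frac{\ln P}{D}\right).$$

Moreover, $\liminf_{P\to\infty}\mathcal C_\infty(D,P)/\ln P\ge 1/(2D)$.

*Proof:* See Appendix A-B.

At fixed power, the rate is thus $\Omega(1/\sqrt{D\ln D})$, whereas holding symbols gives $O(1/D)$.

### B. Convergence of Algorithm 2

**Theorem III.5.** Let Assumptions III.1 and III.2 hold, and let $D\ge3$ and $0<\beta<1/2$. Take $r=1$, and let $\mathcal P$ be the primes in $(J/2,J]$, where $J=\lceil2\sqrt{D\ln D}\,\rceil$. Then each round of Algorithm 2 uses

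$$n=O\Big(D+d\ln(2Nd)\sqrt{D/\ln D}\Big)$$

slots. With $\kappa^2=8\ln(Kn/\beta)$, the peak power is $O(\kappa^2D\ln D)$. With probability at least $1-\beta$, all the iterates coincide with those of a noiseless synchronous run, even if the offsets change between rounds.

Furthermore, if $\eta=\min\{1/L,\sqrt{N\hat\Delta/(LG^2K)}\}$, then with probability at least $1-2\beta$,

$$\min_{k<K}\|\nabla F(\theta_k)\|^2\le\frac1\beta\left(\frac{2L\hat\Delta}{K}+4G\sqrt{\frac{L\hat\Delta}{NK}}\right).$$

*Proof:* See Appendix A-C.

## IV. Limits with Asynchronous Devices

### A. Arbitrary Codes

The next theorem is the second half of the square-root law.

**Theorem IV.1.** There is an absolute constant $C$ such that the following hold.

(a) If $N\ge\exp(C\ln^2D)$, then

$$\mathcal C_N(D,P)\le C\,\frac{(\ln P+\ln^2D)\ln^2D}{\sqrt D}.$$

(b) In the many-device limit,

$$\mathcal C_\infty(D,P)\le\frac{\ln P}{2D}+\min\left\{3,\ C\ln^4\!D\,\sqrt{\frac{\ln P}{D}}\right\}.$$

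*Proof:* See Appendices B and C.

Together, Theorems III.4 and IV.1 give

$$\boxed{\ \mathcal C_\infty(D,P)=\tilde\Theta\left(\sqrt{\frac{\ln P}{D}}+\frac{\ln P}{D}\right),\qquad \lim_{P\to\infty}\frac{\mathcal C_\infty(D,P)}{\frac12\ln P}=\frac1D\ }$$

where $\tilde\Theta$ hides only powers of $\ln D$. Holding symbols is therefore optimal as $P\to\infty$, but it is order-optimal only when $P$ is exponential in $D$. A possible lag of one slot exactly halves the many-device pre-log.

These bounds also apply to ordinary sums of quantized updates. A symbol of $\mathbb Z_Q$ carries $\lfloor\ln Q/\ln(N+1)\rfloor$ binary coordinates without overflow. Hence, at fixed power and for $\exp(C\ln^2D)\le N\le\exp(\ln^{O(1)}D)$, adding long binary vectors over the integers costs $\tilde\Theta(\sqrt D)$ slots per coordinate.

### B. Linear Receivers

The nonlinear step in Algorithm 1 cannot be replaced by a better pulse shape or receive filter.

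**Theorem IV.2.** Let the devices hold independent uniform vectors $v_i\in\{-1,1\}^d$ and use arbitrary encoders. Suppose that a fixed matrix $W$ satisfies $\mathbb E\|WY-\sum_iv_i\|^2\le Nd/4$ for all offsets. Then

$$T\ \ge\ \frac{dD}{12\,\lceil\log_2(2\sqrt{NDP})\rceil}.$$

*Proof:* See Appendix D.

The accuracy required here is modest, since the estimate $0$ has error $Nd$.

## V. Numerical Results

The figures below are exact evaluations of the construction, not simulations.

For $\mathcal P=\{2,3,5\}$ and $r=1$, we have $Q=30$ and $A=(1,3,5,6,6,5,3,1)$. Let $D=8$, and let two devices hold $7$ and $11$, with offsets $0$ and $3$. In units of $\kappa$, their contributions to the window are

$$(0,0,2,-1,1,-1,0,2)\quad\text{and}\quad(0,2,-1,0,1,1,-1,2).$$

Filtering the superposition $(0,2,1,-1,2,0,-1,4)$ returns $18$.

The table uses $r=1$ and $D=\ell+1$, so that PPA has amplitude at most $\kappa\ell$. The baseline holds one of $2\ell+1$ levels, with the same spacing, for $D$ slots. Rates are in bits per slot, before outer coding.

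| Primes | $D$ | $\log_2Q$ | PPA rate | Baseline rate | Ratio |
|---|---|---|---|---|---|
| up to 29 | 120 | 32.6 | 0.136 | 0.0658 | 2.1 |
| up to 97 | 1036 | 120.8 | 0.0583 | 0.0106 | 5.5 |
| up to 541 | 24034 | 729.7 | 0.0152 | 0.00065 | 23 |

## VI. Conclusion

An offset uncertainty of $D$ slots reduces the rate of exact many-device aggregation by a factor $\sqrt D$, up to logarithms. An explicit scheme attains this rate without timing information, and no code improves on it by more than logarithmic factors. Two gaps remain. The powers of $\ln D$ in the two bounds do not match. The matching converse also needs $\exp(C\ln^2D)$ devices, and we do not know whether polynomially many suffice.

## Appendix A: Analysis of Algorithms 1 and 2

### A. Proof of Theorem III.3: Exact Recovery

Let $\mathsf E$ be the forward shift on sequences indexed by $\mathbb Z$. Pascal's rule gives $(\mathsf E^p-1)^{r-1}\psi_p=\mathbf 1_{p\mid t}$. For $p\in\mathcal P$, the operator $\Phi_p(\mathsf E)$ maps this pulse train to the constant $1$, and it multiplies constants by $p$. Since

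$$A=(z^p-1)^{r-1}\,\Phi_p\prod_{p'\ne p}\Phi_{p'}^r,$$

the sequence $A(\mathsf E)\psi_p$ is the constant $Q/p^r$. Likewise, $A(\mathsf E)\psi_1=Q$. By (2), the filter maps every shift of $\sum_ps_{i,p}\psi_p$ to the constant $m_i$.

For $t$ in the window, $1\le t-\tau_i\le n_0$, so only the current frame is seen. Rounding is correct if $|Z(t)|<\kappa/2$ throughout the window. Each sample violates this with probability at most $e^{-\kappa^2/8}$. Linearity and a union bound finish the proof. ∎

### B. Proof of Theorem III.4: Achievable Rate

*Outer code.* Suppose that a block of $n'$ slots delivers a sum modulo $Q$, except on a noise event of probability at most $\delta/4$, independently across blocks. Let $\delta\le1/10$, and let $h_2$ be the binary entropy in bits.

For each prime $p\mid Q$, the Gilbert–Varshamov bound gives a linear code over $\mathbb F_p$ of length $k$, dimension $\lfloor(1-\delta-h_2(\delta))k\rfloor$ and distance above $\delta k$. Choose a generator matrix over $\mathbb Z_Q$ that reduces to each of these. It also has distance above $\delta k$. Indeed, in some prime-power component a nonzero message equals $p^a u$ with $p^a\ne0$ and $u\not\equiv0\pmod p$, and its codeword is nonzero wherever the codeword of $u$ is nonzero modulo $p$.

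Sums of codewords are codewords. By the law of large numbers, the rate $(1-\delta-h_2(\delta))\ln Q/n'$ is therefore achievable for every $N$.

*Held symbols.* Hold an integer in $[0,Q)$ for $D$ slots, with a spacing $\kappa$ depending only on $\delta$ and with $Q=\lfloor\sqrt P/\kappa\rfloor$. This gives rate $c\ln P/D$ once $P$ exceeds a constant. Letting $P\to\infty$ and then $\delta\to0$ proves the second claim. From now on, $\delta=1/10$.

*High power.* We may assume $D\ge3$. For $1\le r\le D/3$, put $u=D/r$ and $J=\lceil2\sqrt{u\ln u}\,\rceil$. Let $\mathcal P$ be the primes in $(J/2,J]$. Chebyshev's estimates give $|\mathcal P|=\Theta(J/\ln J)$, so

$$n_0=O(D),\qquad \ln Q\ge crJ\ge c\sqrt{Dr\ln u}. \tag{3}$$

Each term of the waveform satisfies $|s_p\psi_p(t)|\le Jn_0^r/r!\le J(Cu)^r$, and $\kappa^2=O(\ln D)$ suffices. The power is therefore at most $\exp(C_1r\ln(D/r))$ for an absolute constant $C_1$.

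If $\ln P\ge C_1\ln D$, take the largest $r\le D/3$ for which this bound is at most $P$. The quantity $r\ln(D/r)$ at most doubles when $r$ increases by one, so it is at least $c\min\{\ln P,D\}$. By (3), the rate is at least $c\sqrt{\min\{\ln P,D\}/D}$. Together with held symbols, this proves the bound in this range.

*Low power.* If $\ln P<C_1\ln D$, take $r=1$ and omit $s_1$, which does not affect the sum modulo $Q$. Write each $s_p$ in a base $b$ with $2\le b\le J$, and send the digits in $\lceil\ln J/\ln b\rceil$ frames. The server combines their outputs with weights $1,b,b^2,\dots$

Every $p\in\mathcal P$ exceeds $\sqrt D$, so each $t\le n_0$ has $O(1)$ divisors in $\mathcal P$. With $\kappa^2=O(\ln D)$, the average power is at most $C\kappa^2b^2\sum_{p\in\mathcal P}1/p=O(b^2)$. If $P$ exceeds a constant, we can take $\ln b\ge c\ln P$. The rate is then at least $c\ln P/\sqrt{D\ln D}$.

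Finally, any remaining $P\ge2$ is handled by appending silent slots, at a constant-factor loss. ∎

### C. Proof of Theorem III.5: Convergence

The slot count follows from (3). Each slot contains $O(1)$ pulses of height at most $J$, which gives the peak power. The base-$\Gamma$ digit sums are below $\Gamma$, so Step 3 is exact whenever all frames are correct. By Theorem III.3, this holds in all rounds with probability at least $1-\beta$.

Couple the run to a noiseless one with the same samples and roundings. In that run, $g_k$ is unbiased, with variance at most $(G^2+G^2/4)/N$. For $\eta\le1/L$, the usual descent inequality [18] gives

$$\mathbb EF(\theta_{k+1})\le\mathbb EF(\theta_k)-\frac\eta2\mathbb E\|\nabla F(\theta_k)\|^2+\frac{5L\eta^2G^2}{8N}.$$

The average of $\mathbb E\|\nabla F(\theta_k)\|^2$ is thus at most $2\hat\Delta/(\eta K)+5L\eta G^2/(4N)$. Substitute $\eta$ and apply Markov's inequality. ∎

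## Appendix B: Converse for Arbitrary Codes

Identify $\mathbb R^T$ with real polynomials modulo $z^T$, so that a delay of one slot is multiplication by $z$. Let $\|q\|_1$ be the sum of the absolute values of the coefficients of $q$. It bounds the operator norm of multiplication by $q$. We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information.

Fix a code with error probability $\epsilon$, and put $\phi=\ln2+\epsilon N\ln|\mathcal M|$. The proof rests on three lemmas.

**Lemma B.1.** For every integer $1\le B\le N$, there is a device $j$ with the following property. Let $m_0,\dots,m_\nu$ be independent uniform messages, and let $\xi$ be a random vector. Let $q_0,\dots,q_\nu\in\mathbb Z[z]$ have degrees below $D$, with $\sum_a\|q_a\|_1\le B$. Put

$$V=\sum_aq_a\,x_j(m_a)+\xi,\qquad \mu=\sum_aq_a(1)\,m_a .$$

Then $\mathsf H(\mu\mid V)\le2(\delta+\phi+\mathbb E\|\xi\|^2)$, where

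$$\delta=\frac{B^2D}{N}\Big(\frac T2\ln(1+4NP)+\phi\Big).$$

**Lemma B.2.** Let $g,u_1,\dots,u_\nu\in\mathbb Z[z]$ satisfy $g(0)\neq0$, $g(1)=1$, $u_a(0)=1$ and $u_a(1)=0$. Suppose that, for all $0\le a\le l\le\nu$, the polynomial $g\,u_{a+1}\cdots u_l$ has degree below $D$ and $\|\cdot\|_1$ norm at most an integer $H$. If $N\ge(\nu+1)H$, then

$$\mathcal C_N\le\frac{\frac12\ln(2P)+\ln((\nu+1)H^2)+2}{\nu+1}+\frac{(\nu+1)^2H^2D}{N}\ln(1+4NP).$$

**Lemma B.3.** For every integer $J\ge3$, there is $g\in\mathbb Z[z]$ with $g(0)\ne0$ and $g(1)=1$ that has the following property. For every interval $I\subseteq\{1,\dots,J\}$, possibly empty, the polynomial $g\prod_{k\in I}(1-z^k)$ has degree at most $CJ^2\ln^4J$ and $\|\cdot\|_1$ norm at most $\exp(C\ln^2J)$.

Lemma B.3 is proved in Appendix C.

### A. Proof of Lemma B.1: Decoding after Filtering

Consider any subset of the devices, with any offsets and with white Gaussian noise of variance at most $1$. A receiver can simulate the missing devices and the missing noise. By Fano's inequality, the sum of the subset's messages has conditional entropy at most $\phi$ given its channel output.

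*Step 1: choice of the device.* We work with pairs consisting of a waveform and a group element. Put $c_{i,\tau}(m)=(z^\tau x_i(m),m)$. For a set $S$ of devices with given offsets, let

$$U_S=\sum_{i\in S}c_{i,\tau_i}(\tilde m_i)+(Z_S,0),$$

where the $\tilde m_i$ are fresh uniform messages and $Z_S$ is fresh white Gaussian noise of variance $1/(2B)$.

Let $k=\lfloor(N-1)/B\rfloor$, so that $N\le B(k+1)\le2N$. If $|S|=k+1$, then independence of the messages, the Gaussian capacity bound and Fano's inequality give

$$\sum_{i\in S}\mathsf I(\tilde m_i;U_S)\le\mathsf I\big((\tilde m_i)_{i\in S};U_S\big)\le\frac T2\ln(1+4NP)+\phi .$$

Choose uniformly at random a device $j$, disjoint $k$-element sets $S_1,\dots,S_B$ not containing $j$, and the offsets. For each $s$, the device $j$ is a uniform member of $S_s\cup\{j\}$. Averaging the last inequality shows that some choice satisfies

$$\sum_{s=1}^B\sum_{\tau=0}^{D-1}\mathsf I\big(m;\,c_{j,\tau}(m)+U_{S_s}\big)\le\delta \tag{4}$$

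for an independent uniform $m$. Fix this choice. Let $\Omega=\sum_sU_{S_s}+(Z_0,0)$, where $Z_0$ is independent white Gaussian noise of variance $1/2$.

*Step 2: dependent codewords.* Let $\Theta$ be independent of all the summands of $\Omega$. Suppose that $\Theta$ determines $\xi$ and at most $B$ messages $\hat m_s$, each marginally uniform but otherwise arbitrarily dependent. For fixed $t_s\in\{0,\dots,D-1\}$, put

$$(Y,\sigma)=\sum_sc_{j,t_s}(\hat m_s)+(\xi,0)+\Omega .$$

This pair is a function of the variables $c_{j,t_s}(\hat m_s)+U_{S_s}$, the unused $U_{S_s}$, and $\xi+Z_0$. These variables are conditionally independent given $\Theta$, so their mutual information with $\Theta$ is subadditive. By (4),

$$\mathsf I(\Theta;Y,\sigma)\le\delta+\frac T2\ln\Big(1+\frac{2\,\mathbb E\|\xi\|^2}{T}\Big)\le\delta+\mathbb E\|\xi\|^2 .$$

Fano's inequality applied to $\Omega$ gives $\mathsf H(\sigma\mid Y,\Theta)\le\phi$. Adding the two bounds,

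$$\mathsf I(\Theta;Y)+\mathsf H(\sigma\mid Y)\le\delta+\phi+\mathbb E\|\xi\|^2. \tag{5}$$

*Step 3: negative coefficients.* Let $((m'_a)_a,\xi')$ be a conditionally independent copy of $((m_a)_a,\xi)$ given $V$, and let $\Theta$ consist of both. Split $q_a=q_a^+-q_a^-$ into its positive and negative parts. Both copies produce the same $V$, so

$$\sum_a\big(q_a^+x_j(m_a)+q_a^-x_j(m_a')\big)+\xi=\sum_a\big(q_a^+x_j(m'_a)+q_a^-x_j(m_a)\big)+\xi'.$$

Each side contains at most $B$ shifted codewords, counted with multiplicity. Apply Step 2 to both sides with the same $\Omega$. This gives pairs $(Y,\sigma)$ and $(Y,\sigma')$ with the same waveform and with $\sigma-\sigma'=\mu-\mu'$. Therefore

$$\mathsf H(\mu\mid V)=\mathsf H(\mu-\mu'\mid V,\mu')\le\mathsf H(\mu-\mu')\le\mathsf I(\Theta;Y)+\mathsf H(\sigma\mid Y)+\mathsf H(\sigma'\mid Y).$$

Two applications of (5) finish the proof. ∎

### B. Proof of Lemma B.2: Successive Separation

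Take the device $j$ of Lemma B.1 with $B=(\nu+1)H$. Put $b_a=u_1\cdots u_a$, with $b_0=1$, and $\gamma^2=1/((\nu+1)H^2)$. For an independent standard Gaussian vector $Z$, let

$$V=\sum_{a=0}^{\nu}b_a\,x_j(m_a)+\gamma\,b_\nu Z .$$

Multiplication by $b_a$ is triangular with unit diagonal, hence invertible. From $V$ and $m_0,\dots,m_{a-1}$, one can therefore compute

$$V_a=\sum_{l\ge a}q_l\,x_j(m_l)+\gamma\,q_\nu Z,\qquad q_l=g\,u_{a+1}\cdots u_l .$$

Here $q_a(1)=1$, and $q_l(1)=0$ for $l>a$. The noise term has expected energy at most $T/(\nu+1)$. Lemma B.1 bounds $\mathsf H(m_a\mid V_a)$, and the chain rule gives

$$\mathsf I(m_0,\dots,m_\nu;V)\ge(\nu+1)\big(\ln|\mathcal M|-2\delta-2\phi\big)-2T .$$

On the other hand, multiplication by $g$ has determinant $g(0)^T$, which is a nonzero integer. Hence $\mathsf h(V)\le\mathsf h(gV)$. The total variance of $gV$ is at most $2T(\nu+1)H^2P$. Since $\mathsf h(\gamma b_\nu Z)=\mathsf h(\gamma Z)$,

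$$\mathsf I(m_0,\dots,m_\nu;V)=\mathsf h(V)-\mathsf h(\gamma Z)\le\frac T2\ln\big(2(\nu+1)^2H^4P\big).$$

Combine the two bounds, divide by $(\nu+1)n$, and let $n\to\infty$ and $\epsilon\to0$. ∎

### C. Proof of Theorem IV.1

(a) For bounded $D$, use Lemma B.2 with $\nu=0$ and $g=1$. Otherwise, let $\nu=J=\lfloor c\sqrt D/\ln^2D\rfloor\ge3$ and $u_a=1-z^a$, and take $g$ from Lemma B.3. For small $c$, all degrees are below $D$, and $\ln H=O(\ln^2D)$. The first term in Lemma B.2 then has the claimed size. The second term is $O(\ln P/\sqrt D)$ when $N\ge\exp(C\ln^2D)$ and $C$ is large.

(b) As $N\to\infty$, the second term in Lemma B.2 vanishes. The choice $g=1$, $u_a=1-z$, $\nu=D-1$ and $H=2^{D-1}$ gives $\mathcal C_\infty\le(\ln P)/(2D)+3$.

For the other bound, put $r=\lceil\ln P/\ln^2D\rceil$ and $J=\lfloor c\sqrt{D/r}/\ln^2D\rfloor$. If $J<3$, then $\ln^4D\sqrt{(\ln P)/D}$ is bounded below by a positive constant, and the bound just proved suffices.

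If $J\ge3$, repeat the list $1-z,\dots,1-z^J$ a total of $r$ times, and use the multiplier $g^r$. A run of consecutive factors meets each repetition in an interval. Since $\|\cdot\|_1$ is submultiplicative, Lemma B.2 applies with $\nu=rJ$ and $\ln H=O(r\ln^2D)$. It gives

$$\mathcal C_\infty\le \frac{C\ln^2D}{J}\le C\ln^4\!D\,\sqrt{\frac{\ln P}{D}}.\qquad∎$$

## Appendix C: Proof of Lemma B.3

Put $\lambda=\ln J$ and $M=\lceil3J\lambda\rceil$. Write $\mathrm e(x)=e^{2\pi ix}$, and let $\langle x\rangle$ be the distance from $x$ to the nearest integer. Define

$$w(x)=\max_I\prod_{k\in I}|1-\mathrm e(kx)|\ \ge1,\qquad \|g\|_w^2=\int_0^1|g(\mathrm e(x))|^2w(x)^2\,dx,$$

where $I$ ranges over the intervals in the lemma. It suffices to find $g\in\mathbb Z[z]$ with

$$g(1)=1,\qquad \deg g=O(J^2\lambda^4),\qquad \|g\|_w\le e^{C\lambda^2}. \tag{6}$$

Indeed, Parseval's identity and the Cauchy–Schwarz inequality then bound the $\|\cdot\|_1$ norms. Dividing by a power of $z$ ensures $g(0)\ne0$.

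The weight $w$ is exponentially large in places. We show that its logarithm is small on average over the roots of any integer polynomial of small Mahler measure, and then use the geometry of numbers.

### A. A Lipschitz Majorant

Define

$$R(x)=\sum_{l\le M,\ \langle lx\rangle\ge1/(8M)}\frac1{l\langle lx\rangle}.$$

We claim that, for all $x$ and $y$,

$$\ln w(y)\le R(x)+C\lambda^2+CM^2\lambda\,\langle x-y\rangle. \tag{7}$$

By Dirichlet's theorem, there is a reduced fraction $p/q$ with $q\le2M$ and $|qy-p|\le1/(2M)$. Let $\rho=e^{-1/J}$. Since $|1-\zeta|\le\rho^{-1/2}|1-\rho\zeta|$ for $|\zeta|=1$,

$$\sum_{k\in I}\ln|1-\mathrm e(ky)|\le\frac12-\sum_{l\ge1}\frac{\rho^l}{l}\sum_{k\in I}\cos(2\pi lky).$$

The terms with $q\mid l$ contribute $q^{-1}\sum_{k\in I}\ln|1-\rho^q\mathrm e(kqy)|$. This is nonpositive, because $\langle kqy\rangle\le1/6$. The other terms with $l>M$ contribute at most $J\sum_{l>M}\rho^l/l\le1$.

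Each remaining term is at most $1/(2l\langle ly\rangle)$, and its index satisfies

$$\langle ly\rangle\ge\tfrac12\langle lp/q\rangle\ge\frac1{4M}.$$

Put $U=1/(8M\langle x-y\rangle)$, with $U=\infty$ if $\langle x-y\rangle=0$. For $l\le U$, we have $1/(8M)\le\langle lx\rangle\le\frac32\langle ly\rangle$. These terms total at most $R(x)$.

Split the indices $U<l\le M$ into blocks of at most $q$ consecutive integers. In each block, the sum of $1/\langle lp/q\rangle$ over nonmultiples of $q$ is at most $Cq\lambda$. These terms therefore total at most

$$Cq\lambda\sum_{0\le j\le M}\frac1{U+jq}\le C\lambda\Big(\frac qU+\lambda\Big).$$

Since $q/U\le16M^2\langle x-y\rangle$, this proves (7).

Let $\Lambda=\lceil CM^2\lambda\rceil$, with $C$ as in (7), and put

$$\Psi(x)=\max_y\big(\ln w(y)-\Lambda\langle x-y\rangle\big).$$

Then $\Psi$ is $\Lambda$-Lipschitz and $0\le\ln w\le\Psi\le R+C\lambda^2$. Regard $\Psi$ as a function on the unit circle, and let $\Psi_{\rm h}$ be its harmonic extension to the closed disk.

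### B. Averages over Roots

For $\alpha\in\mathbb C$, put $\alpha^*=\alpha$ if $|\alpha|\le1$, and $\alpha^*=1/\bar\alpha$ otherwise. Let $f\in\mathbb Z[z]$ have degree $k_f\ge1$ and leading coefficient $a_f$. Its Mahler measure is $\mathsf M(f)=|a_f|\prod_{f(\alpha)=0}\max(1,|\alpha|)\ge1$, with roots counted with multiplicity. We claim that

$$\sum_{f(\alpha)=0}\Psi_{\rm h}(\alpha^*)\le C\lambda^2k_f+CM^2\ln\mathsf M(f). \tag{8}$$

Both sides are additive over products, so we may assume that $f$ is irreducible.

*Case 1: $f$ is cyclotomic of order $q\le4M$.* As $\mathrm e(x)$ runs over the roots, $lx$ runs evenly over the reduced fractions modulo $1$ with denominator $q'=q/\gcd(l,q)$. If $q'=1$, the index $l$ does not contribute to $R$. Otherwise, the mean of $1/\langle lx\rangle$ is at most

$$\frac{2q'}{\varphi(q')}\sum_{a\le q',\ (a,q')=1}\frac1a\le2\prod_{p\le q'}\Big(1-\frac1p\Big)^{-1}\le C\lambda,$$

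where $\varphi$ is Euler's function and the last step is Mertens' estimate for the product over primes. Summing with weights $1/l$ gives (8).

*Case 2: $f$ is coprime to $z^k-1$ for all $k\le4M$.* Consider the sum of normalized Fejér kernels

$$\chi(x)=\sum_{u=1}^{4M}\Big(\frac{\sin\pi ux}{u\sin\pi x}\Big)^2=\sum_{k=0}^{4M}\chi_k\cos2\pi kx .$$

Its coefficients satisfy $\chi_k\ge0$, $\sum_k\chi_k=4M$ and $\chi_0\le C\lambda$. If $\langle x\rangle\ge1/(8M)$, the terms with $u\le1/(2\langle x\rangle)$ give $\chi(x)\ge1/(\pi^2\langle x\rangle)$.

With $s=e^{-1/M}$, it follows that $R(x)\le e\pi^2\sum_{l\ge1}s^l\chi(lx)/l$. Summing the series and using the maximum principle, we obtain

$$\Psi_{\rm h}(z)\le C\lambda^2-e\pi^2\sum_{k\ge1}\chi_k\ln|1-sz^k|,\qquad|z|\le1 .$$

In the disk, $|1-sz^k|\ge s|1-z^k|$. Moreover, a nonzero resultant of integer polynomials has modulus at least $1$, so

$$\prod_\alpha|1-(\alpha^*)^k|=\frac{|\mathrm{Res}(f,z^k-1)|}{\mathsf M(f)^k}\ge\mathsf M(f)^{-k}.$$

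The left side of (8) is thus at most $C\lambda^2k_f+e\pi^2\sum_{k\ge1}\chi_k\big(k_f/M+k\ln\mathsf M(f)\big)$. This proves (8).

In particular, the choice $f=z$ shows that $c_0:=\int_0^1\Psi\le C\lambda^2$.

### C. A Multiplier with Complex Coefficients

Let $\tilde\Psi=\sum_{|k|<\Lambda}c_k\mathrm e(kx)$ be the Fejér mean of $\Psi$. It is nonnegative and $\Lambda$-Lipschitz, and $|\tilde\Psi-\Psi|\le C\lambda$. The conjugate Dirichlet kernel of order $\Lambda$ has $L^1$ norm $O(\lambda)$. Applying it to $\tilde\Psi'$ gives

$$\Big|\sum_k|k|c_k\mathrm e(kx)\Big|\le\frac{n_1}4,\qquad n_1=\lceil C\Lambda\lambda\rceil=O(J^2\lambda^4). \tag{9}$$

We take the constant large enough that $n_1$ also exceeds the coefficient $CM^2$ in (8).

The density $n_1+2\sum_k|k|c_k\mathrm e(kx)$ lies in $[n_1/2,2n_1]$ and has mass $n_1$. Parametrize the circle by its cumulative mass, as $\zeta(t)$ for $0\le t\le n_1$. From the Fourier series $\ln|1-\mathrm e(x)|=-\sum_{k\ne0}\mathrm e(kx)/(2|k|)$, the potential

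$$\mathcal U(z)=\int_0^{n_1}\ln|z-\zeta(t)|\,dt$$

equals $c_0-\tilde\Psi$ on the circle. It is harmonic inside, and $\mathcal U(z)=n_1\ln|z|+\mathcal U(z^*)$ outside.

For $u$ uniform on $[0,1]$, let $\Pi_0(z)=\prod_{j=0}^{n_1-1}(z-\zeta(j+u))$. Then $\mathbb E\ln|\Pi_0(z)|=\mathcal U(z)$ for every $z$.

For $|z|=1$, truncate $\ln|z-\zeta(t)|$ from below at $-\ln n_1$. This increases its integral by $O(1)$ and leaves total variation $O(\lambda)$. A Riemann sum with unit spacing differs from the integral by at most the total variation. Hence $\ln|\Pi_0|\le\mathcal U+C\lambda$ on the circle, for every $u$.

Consequently, the random polynomial $\Pi=e^{-c_0-C\lambda}\Pi_0$, of degree $n_1$, satisfies

$$|\Pi|\le1/w\ \text{ on the circle},\qquad \mathbb E\ln|\Pi(\alpha)|\ge-\Psi_{\rm h}(\alpha^*)-C\lambda\quad(\alpha\in\mathbb C). \tag{10}$$

### D. A Multiplier with Integer Coefficients

We use Minkowski's theorem in the following form: a Euclidean lattice of rank $k$ and covolume $v$ has a nonzero vector of length at most $\sqrt k\,v^{1/k}$. Let $H_0=e^{C_2\lambda^2}$, with $C_2$ a sufficiently large absolute constant. A subscript $<m$ restricts polynomials to degree below $m$.

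Call a subspace of $\mathbb R[z]$ *good* if it is spanned by a list of integer polynomials, each within $\|\cdot\|_w$-distance $H_0$ of the span of its predecessors. Sums of good subspaces are good, and multiplication by $z$ preserves goodness. Hence $\mathbb R[z]_{<m}$ has a largest good subspace $V_m$, and

$$V_m+zV_m\subseteq V_{m+1}. \tag{11}$$

*Step 1: $V_{n_1}\neq0$.* Let $\mathcal D_m$ be the $m\times m$ Toeplitz determinant with symbol $e^{2\tilde\Psi}$. The strong Szegő theorem [19, Ch. 6] states that $\mathcal D_me^{-2mc_0}$ increases to $\exp(4\sum_{k\ge1}k|c_k|^2)$. By (9) and $\tilde\Psi\ge0$, we have $\sum_k|k||c_k|^2\le c_0n_1/4$.

Since $w\le e^{\tilde\Psi+C\lambda}$, the lattice $\mathbb Z[z]_{<n_1}$ has covolume at most $e^{C\lambda^2n_1}$ in the norm $\|\cdot\|_w$. Minkowski's theorem gives $V_{n_1}\ne0$.

A nonzero finite-dimensional space $V$ of polynomials satisfies $\dim(V+zV)>\dim V$. By (11), the codimension $k_m=m-\dim V_m$ is therefore nonincreasing, and below $n_1$, for $m\ge n_1$.

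*Step 2: if $m\ge3n_1$ and $k_m>0$, then $k_{m+1}<k_m$.* Suppose otherwise. Then $\dim(V_m+zV_m)=\dim V_m+1$.

A space $V$ of dimension $s$ with this property has the form $f\,\mathbb R[z]_{<s}$. This is clear for $s=1$. For $s>1$, the space $V'=\{v\in V:zv\in V\}$ has dimension $s-1$ and satisfies $V'+zV'=V$, so induction applies.

The space $V_m$ is rational, so we may take $f\in\mathbb Z[z]$ primitive. Also $\deg f=k_m$, since otherwise $V_m+zV_m$ would be a larger good subspace of $\mathbb R[z]_{<m}$.

Put $m'=m-n_1$, and let $\mathcal L'\subseteq\mathcal L$ be the images of $\mathbb Z[z]_{<m'}$ and $\mathbb Z[z]_{<m}$ in $\mathbb C[z]/(f)$. Both are lattices of rank $k_m$. Give $\mathbb C[z]/(f)$ two quotient norms: one from the unweighted $L^2$ norm on $\mathbb C[z]_{<m'}$, and one from $\|\cdot\|_w$ on $\mathbb C[z]_{<m}$. Denote the corresponding covolumes, defined through Gram determinants, by $\mathrm{vol}_0$ and $\mathrm{vol}_w$. Since $w$ is even, both norms agree with the real quotient norms on real classes.

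By Gauss's lemma, the kernel of $\mathbb Z[z]_{<m'}\to\mathcal L'$ has basis $f,zf,\dots,z^{m'-k_m-1}f$. Each Gram–Schmidt vector of this basis is $f$ times a monic polynomial. Its $L^2$ norm is therefore at least $\mathsf M(f)$, by Jensen's formula. Since $\mathbb Z[z]_{<m'}$ has unweighted covolume $1$ and $m'-k_m\ge n_1$,

$$\mathrm{vol}_0(\mathcal L')\le\mathsf M(f)^{-n_1}.$$

By (10), multiplication by $\Pi$ is a contraction from the first quotient norm to the second. Its determinant on $\mathbb C[z]/(f)$ is $\prod_{f(\alpha)=0}\Pi(\alpha)$. Thus

$$\ln\mathrm{vol}_w(\mathcal L)\le\ln\mathrm{vol}_w(\mathcal L')\le-n_1\ln\mathsf M(f)-\sum_\alpha\ln|\Pi(\alpha)|.$$

Taking expectations and using (8) and (10), we get $\ln\mathrm{vol}_w(\mathcal L)\le C\lambda^2k_m$. By Minkowski's theorem, some integer polynomial of degree below $m$ lies outside $V_m$ but within distance $H_0$ of it. This contradicts the maximality of $V_m$.

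*Step 3: normalization at $1$.* By Steps 1 and 2, the whole space $\mathbb R[z]_{<m}$ is good for $m=4n_1$. Successive rounding in a good basis places an integer polynomial within $\frac12\sqrt mH_0$ of every point. Rounding closely spaced points along a segment then shows that $\mathbb Z[z]_{<m}$ is generated by its elements of norm at most $2\sqrt mH_0$.

The values of these generators at $1$ generate $\mathbb Z$. They have modulus at most $H_1=2mH_0$, because $w\ge1$. Choose a generator $g_0$ with $a=g_0(1)>0$. A sum of fewer than $a$ generators takes a value congruent to $1$ modulo $a$. Adding at most $H_1+1$ copies of $\pm g_0$ gives $g(1)=1$, with

$$\|g\|_w\le(2H_1+1)\,2\sqrt mH_0\le e^{C\lambda^2}.$$

This proves (6). ∎

## Appendix D: Proof of Theorem IV.2

We may assume $d>n/D$, since otherwise the claim is immediate. Let $S$ be the cyclic shift on $\mathbb R^T$. For $\tau<D$, the power $S^\tau$ agrees with the delay on zero-padded codewords. Put $X_i=\mathbb E[x_iv_i^{\mathsf T}]$. Bessel's inequality gives $\|X_i\|_F^2\le nP$. When all offsets equal $\tau$, it also gives

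$$\|W\|_F^2+\sum_i\|WS^\tau X_i-I\|_F^2\le Nd/4 .$$

Let $r=\lceil\log_2(2\sqrt{NDP})\rceil$ and $u=\lceil D/r\rceil$. The polynomial $\omega(z)=\big((1+z+\dots+z^{u-1})/u\big)^r$ has degree below $D$, and its coefficients form a probability distribution. Average over $\tau$ with this distribution. By convexity, some $i$ satisfies $\|W\omega(S)X_i-I\|_F^2\le d/4$. The nuclear norm of this difference is then at most $d/2$.

We have $|\omega(\mathrm e(x))|\le2^{-r}$ whenever $\langle x\rangle\ge1/u$. Hence $\omega(S)=S_1+S_2$, where $S_1$ has rank at most $2T/u+1\le3Tr/D$ and $S_2$ has operator norm at most $2^{-r}$. The nuclear norm of $WS_2X_i$ is at most $2^{-r}\|W\|_F\|X_i\|_F\le d/4$.

Thus $WS_1X_i$ is within $3d/4$ of the identity in nuclear norm, so its rank is at least $d/4$. This gives $d\le12Tr/D$. ∎
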